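# Critical orders for the range condition of monotone operators in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Hilbert space, if one resolvent of a monotone operator is defined everywhere, then all of them are. We study this implication for operators with values in the Kakavandi–Amini dual of a Hadamard space. For a maximal monotone operator, or the subdifferential of a proper lower semicontinuous function, the orders of the everywhere defined resolvents form the empty set, the interval $(0,\infty)$, or a half-line $[\gamma_0,\infty)$ with $\gamma_0>0$. The last case never occurs in a discrete Euclidean building. It occurs on a finite-dimensional Hadamard manifold if and only if the manifold is not flat. In real hyperbolic space $\mathbb H^n$, the closures of the domains of monotone operators having an everywhere defined resolvent are exactly the Chebyshev sets. We also give an explicit nonconvex function on a horocycle with $\gamma_0=1$.

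**Keywords:** Monotone operator · Range condition · Resolvent · Chebyshev set · Hadamard spaces

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25 · 53C23

## 1 Introduction

The theory of resolvents of monotone operators begins with Minty (1962). Let $X$ be a Hadamard space, let $X^*$ be its dual in the sense of Kakavandi and Amini (2010), and let $A:X\rightrightarrows X^*$ be monotone. Khatibzadeh and Ranjbar (2017) defined the resolvent of order $\gamma>0$ by

$$J^A_\gamma x=\{z\in X:[\gamma^{-1}\overrightarrow{zx}]\in Az\}.$$

We write

$$\Lambda(A)=\{\gamma>0: J_\gamma^Ax\neq\emptyset\text{ for every }x\in X\}.$$

The *range condition* is the requirement $\Lambda(A)=(0,\infty)$. It is a standing hypothesis for proximal algorithms in Hadamard spaces, including the extragradient scheme of Moharami and Eskandani (2020).

Juagwon and Phuengrattana (2023) combined an extragradient step and a nonexpansive mapping with the step

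$$z_n=J^{A_N}_{\gamma_n^N}\circ\cdots\circ J^{A_1}_{\gamma_n^1}x_n,\qquad \liminf_{n\to\infty}\gamma_n^i>0. \tag{1.1}$$

They assume the range condition, although (1.1) never uses arbitrarily small orders; their experiments take $\gamma_n^i=4n$. This suggests the following question.

*If the resolvents used in (1.1) are defined everywhere, must the range condition hold? If not, which further problems become accessible at large orders?*

In a Hilbert space nothing is gained. One everywhere defined resolvent forces maximality and the range condition (Minty 1962), and the domain then has convex closure (Rockafellar 1970).

In curved spaces, the closest work concerns monotone *vector fields*, which take values in tangent spaces. Li et al. (2009) obtained resolvents of everywhere defined maximal monotone fields on Hadamard manifolds. Chaipunya et al. (2021) and Chaipunya and Kohsaka (2026) developed the theory in Hadamard spaces, assuming that resolvents of all orders exist. Whether maximality implies this assumption is asked in Pischke (2026, Question 4.2), and Chaipunya (2026) gave negative and partially positive answers. Leuştean et al. (2018) treated families of resolvents axiomatically. We know of no earlier study of how solvability depends on the order for $X^*$-valued operators.

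In this paper, we obtain the following answers.

1. If $A$ is maximal monotone, or is the subdifferential of a proper lower semicontinuous function, then $\Lambda(A)$ is $\emptyset$, $(0,\infty)$ or $[\gamma_0,\infty)$ with $\gamma_0>0$ (Theorem 3.3). In the last case we call $\gamma_0$ the *critical order*.
2. Such operators have no critical order in a discrete Euclidean building (Theorem 3.4). On every non-flat Hadamard manifold, every $\gamma_0>0$ occurs (Theorem 3.5).
3. In $\mathbb H^n$, the sets $\overline{D(A)}$ with $A$ monotone and $\Lambda(A)\ne\emptyset$ are exactly the Chebyshev sets. Under the range condition they are convex (Theorem 3.6).

The objectives in Juagwon and Phuengrattana (2023, Example 4.1) are convex in the metric used there. Our results show that, at large orders, (1.1) also handles some objectives that are not convex in the metric of the algorithm (Corollary 3.7). We do not classify all Hadamard spaces admitting a critical order.

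## 2 Preliminaries

Throughout, $(X,d)$ is a Hadamard space; see Bridson and Haefliger (1999). The point of $[x,y]$ at distance $t\,d(x,y)$ from $y$ is denoted by $tx\oplus(1-t)y$. It is $(1-t)$-Lipschitz in $y$ and satisfies

$$d(w,tx\oplus(1-t)y)^2\le t\,d(w,x)^2+(1-t)d(w,y)^2-t(1-t)d(x,y)^2. \tag{2.1}$$

The quasilinearization of Berg and Nikolaev (2008) is

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d(a,y)^2+d(b,x)^2-d(a,x)^2-d(b,y)^2\big).$$

Its absolute value is at most $d(a,b)d(x,y)$. We abbreviate

$$q_z(x,y)=\langle\overrightarrow{zx},\overrightarrow{zy}\rangle=\tfrac12\big(d(z,x)^2+d(z,y)^2-d(x,y)^2\big).$$

The elements of $X^*$ are the functionals $[t\overrightarrow{ab}]:\overrightarrow{xy}\mapsto t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$, where $t\in\mathbb R$ and $a,b\in X$. An operator $A:X\rightrightarrows X^*$, with domain $D(A)=\{z:Az\ne\emptyset\}$, is *monotone* if

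$$\langle z^*,\overrightarrow{zw}\rangle+\langle w^*,\overrightarrow{wz}\rangle\le0\qquad(z^*\in Az,\ w^*\in Aw). \tag{2.2}$$

It is *maximal monotone* if it has no proper monotone extension.

Let $g:X\to(-\infty,\infty]$ be proper, but not necessarily convex. We write $z^*\in\partial g(z)$ if $g(z)<\infty$ and

$$g(y)-g(z)\ge\langle z^*,\overrightarrow{zy}\rangle\qquad(y\in X). \tag{2.3}$$

The operator $\partial g$ is monotone, and its zeros are the minimizers of $g$. Moreover, $z\in J_\gamma^{\partial g}x$ means that

$$\gamma g(y)+\tfrac12d(x,y)^2\ge\gamma g(z)+\tfrac12d(x,z)^2+\tfrac12d(z,y)^2\qquad(y\in X). \tag{2.4}$$

If $g$ is also convex and lower semicontinuous, then $\partial g$ satisfies the range condition (Kakavandi and Amini 2010).

By (2.2) and (2.3), maximal monotone operators and subdifferentials share the following property.

**(S)** Let $z\in X$ and $z^*\in X^*$. If for every $w\in X$ there is $u^*\in Az$ with $\langle z^*,\overrightarrow{zw}\rangle\le\langle u^*,\overrightarrow{zw}\rangle$, then $z^*\in Az$.

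**Theorem 2.1** (Khatibzadeh and Ranjbar 2017) *Let $A$ be monotone. Each $J=J_\gamma^A$ is single-valued and nonexpansive on its domain, its fixed points are the zeros of $A$, and*

$$2d(Jx,Jx')^2+d(x,Jx)^2+d(x',Jx')^2\le d(x,Jx')^2+d(x',Jx)^2. \tag{2.5}$$

*If $\gamma\le\mu$ and both resolvents are defined at $x$, then*

$$d(J^A_\gamma x,J^A_\mu x)^2\le\frac{\mu-\gamma}{\mu+\gamma}\,d(x,J^A_\mu x)^2,\qquad d(x,J^A_\gamma x)\le2d(x,J^A_\mu x). \tag{2.6}$$

Inequality (2.5) is property $(P_2)$ of Ariza-Ruiz et al. (2015). We will work in two classes of spaces.

**Example 2.2** A *Hadamard manifold* is a smooth, finite-dimensional, complete, simply connected Riemannian manifold of nonpositive sectional curvature. We write $\log_z=\exp_z^{-1}$; this map is nonexpansive. The Hadamard manifold of dimension $n\geq2$ and constant curvature $-1$ is $\mathbb H^n$.

**Example 2.3** A discrete Euclidean building, locally finite or not, is a union of closed convex sets called *chambers*. It has the following properties (Abramenko and Brown 2008, Chapter 11).

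- (E1) Every segment is a finite concatenation of segments lying in chambers. Every point has a neighbourhood covered by the chambers containing that point.
- (E2) Any two chambers lie in an *apartment*, which is a convex subset isometric to $\mathbb R^n$.
- (E3) If a chamber $c$ lies in an apartment $E$, there is a continuous retraction $\rho:X\to E$ with $d(\rho w,y)=d(w,y)$ for all $w\in X$ and $y\in c$.

We use only (E1)–(E3). They also hold for $\mathbb R^n$, for complete locally finite metric trees without leaves, and for finite products of all these spaces. In particular, they hold for the tree in Juagwon and Phuengrattana (2023, Example 2.3).

Finally, $C\subset X$ is a *Chebyshev set* if every $y\in X$ has exactly one nearest point $P_Cy$ in $C$. Such a set is nonempty and closed. In $\mathbb R^n$ it is convex, by the Bunt–Motzkin theorem. In $\mathbb H^n$ it need not be: horospheres are Chebyshev, and so is the complement of any union of pairwise disjoint open horoballs.

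## 3 Main results

We begin with two lemmas. The first passes from one order to larger ones by the classical contraction argument (see Brézis 1973). The one-sided inequality (3.1) is the source of the difference between large and small orders.

**Lemma 3.1** *(i) If $y=tx\oplus(1-t)z$ with $t\in[0,1]$, then*

$$t\,q_z(x,w)\le q_z(y,w)\qquad(w\in X). \tag{3.1}$$

*(ii) Let $A$ be monotone, $\gamma\in\Lambda(A)$ and $\mu>\gamma$. If $A$ has property (S), then $\mu\in\Lambda(A)$.*

*(iii) Let $A$ be monotone, let $\gamma<\mu$ belong to $\Lambda(A)$, and put $t=\gamma/\mu$. Then*

$$J^A_\gamma\big(tx\oplus(1-t)J^A_\mu x\big)=J^A_\mu x\qquad(x\in X). \tag{3.2}$$

*Proof* (i) Since $d(z,y)=t\,d(z,x)$, inequality (2.1) gives

$$2q_z(y,w)=t^2d(z,x)^2+d(z,w)^2-d(y,w)^2\ge t\big(d(z,x)^2+d(z,w)^2-d(x,w)^2\big).$$

(ii) Fix $x$ and put $t=\gamma/\mu$. The contraction $y\mapsto tx\oplus(1-t)J_\gamma^Ay$ has a fixed point $y$. Put $z=J_\gamma^Ay$. By (i),

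$$\mu^{-1}q_z(x,w)\le\gamma^{-1}q_z(y,w)\qquad(w\in X). \tag{3.3}$$

Since $[\gamma^{-1}\overrightarrow{zy}]\in Az$, property (S) gives $z\in J_\mu^Ax$.

(iii) Construct $y$ and $z$ as in (ii), and let $z'=J_\mu^Ax$. By (3.3) and monotonicity,

$$\mu^{-1}d(z,z')^2=\mu^{-1}q_z(x,z')+\mu^{-1}q_{z'}(x,z)\le\gamma^{-1}q_z(y,z')+\mu^{-1}q_{z'}(x,z)\le0.$$

Thus $z=z'$, which is (3.2). □

The second lemma constructs the only possible candidates for resolvents of smaller order.

**Lemma 3.2** *Let $X$ be a Hadamard manifold or satisfy (E1)–(E3). Let $J:X\to X$ be a resolvent of a monotone operator. For $t\in(0,1]$, put $h_t(x)=tx\oplus(1-t)Jx$.*

- *(i) If $h_t(x)=h_t(x')$, then $Jx=Jx'$.*
- *(ii) If $h_t(x)=y$, then $d(x,y)\le d(y,Jy)/t$.*
- *(iii) The map $h_t$ is onto. Under (E1)–(E3), $h_t(E)$ contains every chamber of the apartment $E$.*

*Consequently, there is a unique map $R_t:X\to X$ with $R_t\circ h_t=J$.*

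*Proof* (i) Put $D=d(x,Jx)$ and $D'=d(x',Jx')$. The triangle inequality through $h_t(x)$ gives

$$d(x,Jx')\le(1-t)D+tD',\qquad d(x',Jx)\le(1-t)D'+tD.$$

The squares of the right-hand sides add up to at most $D^2+D'^2$. Hence $Jx=Jx'$ by (2.5).

(ii) Put $r=d(y,Jy)$. Applying (2.5) to $x$ and $y$ yields

$$2(tD-r)^2+D^2+r^2\le((1-t)D+r)^2+t^2D^2.$$

This simplifies to $(tD-r)(D-r)\le0$. Therefore $d(x,y)\le D\le r/t$.

(iii) Fix $y$. In the manifold case, take $E=X$ and $\rho=\mathrm{id}$. Otherwise, take a chamber containing $y$, an apartment $E$ containing that chamber, and $\rho$ as in (E3). In both cases $\rho^{-1}(y)=\{y\}$.

Consider a ball in $E$ centred at $y$ with radius greater than $d(y,Jy)/t$. By (ii), the homotopy $\rho\circ h_s$, $s\in[t,1]$, omits $y$ on the boundary of this ball. At $s=1$ it is the identity. By Brouwer degree, $\rho(h_t(x))=y$ for some $x\in E$, so $h_t(x)=y$. □

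We can now describe $\Lambda(A)$ in an arbitrary Hadamard space.

**Theorem 3.3** *Let $A$ be maximal monotone, or let $A=\partial g$ with $g$ proper and lower semicontinuous. Then $\Lambda(A)$ is $\emptyset$, $(0,\infty)$, or $[\gamma_0,\infty)$ for some $\gamma_0>0$. Moreover, $\Lambda(\partial g)=(0,\infty)$ if and only if $g$ is convex.*

*Proof* By Lemma 3.1(ii), it suffices for the first assertion to show that $\gamma_0\in\Lambda(A)$ whenever $\gamma_k\in\Lambda(A)$ and $\gamma_k\downarrow\gamma_0>0$. Fix $x$. By (2.6), the sequence $z_k=J^A_{\gamma_k}x$ is Cauchy. Let $z$ be its limit. Pass to the limit in (2.2), or in (2.3), for the pairs $(z_k,[\gamma_k^{-1}\overrightarrow{z_kx}])$. Maximality, or lower semicontinuity, gives $[\gamma_0^{-1}\overrightarrow{zx}]\in Az$.

It remains to show that the range condition forces convexity. The argument is a discrete form of one in Daneri and Savaré (2008). Let $g(y_0)$ and $g(y_1)$ be finite, let $m=ty_0\oplus(1-t)y_1$, and put $z_\gamma=J_\gamma^{\partial g}m$. Averaging (2.4) at $y_0$ and $y_1$ and using (2.1), we obtain

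$$tg(y_0)+(1-t)g(y_1)\ge g(z_\gamma)+\gamma^{-1}d(z_\gamma,m)^2.$$

By (2.3), $g$ has a Lipschitz minorant. Hence $z_\gamma\to m$ as $\gamma\to0$, and lower semicontinuity gives $g(m)\le tg(y_0)+(1-t)g(y_1)$. □

**Theorem 3.4** *Let $X$ be a discrete Euclidean building or, more generally, a Hadamard space satisfying (E1)–(E3). Let $A$ be as in Theorem 3.3. If $\Lambda(A)\neq\emptyset$, then $A$ satisfies the range condition.*

*Proof* Let $\gamma\in\Lambda(A)$ and $J=J_\gamma^A$. Fix $t\in(0,1)$ and use the notation of Lemma 3.2.

*Step 1: $R_t$ is nonexpansive.* Let $y_k\to y$ inside a chamber $c$, and let $E\supset c$ be an apartment. Choose $x_k\in E$ with $h_t(x_k)=y_k$. By Lemma 3.2(ii), these points are bounded. Passing to a subsequence, we have $x_k\to x$ and $h_t(x)=y$.

For large $k$, (E1) puts $x_k,x$ in one chamber and $Jx_k,Jx$ in one chamber. By (E2), all four points lie in an apartment, which also contains $y_k$ and $y$. In its Euclidean coordinates, (2.5) reads

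$$\langle x_k-x,Jx_k-Jx\rangle\ge|Jx_k-Jx|^2.$$

Since $y_k-y=t(x_k-x)+(1-t)(Jx_k-Jx)$, the same inequality holds with $y_k-y$ in place of $x_k-x$. Hence $d(R_ty_k,R_ty)\le d(y_k,y)$.

The original sequence was arbitrary, so $d(R_ty',R_ty)\le d(y',y)$ for all $y'\in c$ sufficiently close to $y$. This holds at every $y\in c$. Thus $R_t$ is nonexpansive along every segment in $c$, and by (E1) it is nonexpansive on $X$.

*Step 2: $R_t$ is the resolvent of order $t\gamma$.* Fix $x,w\in X$ and put $z=Jx$. Choose $s\in(0,t]$ so small that $y=h_s(x)$ and $z$ lie in one chamber. In an apartment containing this chamber and $w$, define $x'=z+(y-z)/s$.

By Step 1 applied to $s$, the map $u\mapsto sx'\oplus(1-s)R_su$ is a contraction. Both $y$ and $h_s(x')$ are fixed by it. Therefore $y=h_s(x')$ and $Jx'=R_sy=z$, that is, $[\gamma^{-1}\overrightarrow{zx'}]\in Az$. By (3.1) and flatness of the apartment,

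$$\frac{q_z(h_t(x),w)}{t\gamma}\le\frac{q_z(y,w)}{s\gamma}=\frac{q_z(x',w)}{\gamma}.$$

Since $w$ was arbitrary, (S) gives $z\in J^A_{t\gamma}(h_t(x))$. As $h_t$ is onto, $t\gamma\in\Lambda(A)$. Lemma 3.1(ii) supplies the orders larger than $\gamma$. □

On a manifold, a single plane of negative curvature changes the conclusion.

**Theorem 3.5** *Let $X$ be a Hadamard manifold and let $\gamma_0>0$. The following are equivalent:*

- *(i) $X$ is not flat;*
- *(ii) there is a smooth function $g:X\to\mathbb R$ with $\Lambda(\partial g)=[\gamma_0,\infty)$;*
- *(iii) there is a maximal monotone operator $A$ with $D(A)=X$ and $\Lambda(A)=[\gamma_0,\infty)$.*

*Proof* Theorem 3.4 excludes (ii) and (iii) in $\mathbb R^n$. Suppose that $X$ is not flat.

*Step 1: a sufficient condition.* For $p\in T_zX$ and smooth $g$, put

$$G(p,y)=\tfrac12\big(d(\exp_zp,y)^2-|p-\log_zy|^2\big)\ge0,$$

$$B_g(z,y)=g(y)-g(z)-\langle\nabla g(z),\log_zy\rangle.$$

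Then $q_z(\exp_zp,y)=\langle p,\log_zy\rangle-G(p,y)$. Suppose that $g$ is bounded below and

$$B_g(z,y)+G(\nabla g(z),y)\ge0\qquad(z,y\in X). \tag{3.4}$$

This says that $J_1^{\partial g}(\exp_z\nabla g(z))=z$ for every $z$. Each $x$ has the form $\exp_z\nabla g(z)$: take a minimizer $z$ of $g+\frac12d(x,\cdot)^2$. Thus $1\in\Lambda(\partial g)$ and $D(\partial g)=X$.

*Step 2: a nonconvex solution of (3.4).* Locally uniformly in $z$ and $p$,

$$2G(p,\exp_zw)=Q_p(w,w)+O(|w|^3),$$

where $Q_p$ is a positive semidefinite form depending smoothly on $p$. The usual expansion of the squared distance gives

$$Q_p(w,w)=-\tfrac13K(p,w)|p\wedge w|^2+O(|p|^3|w|^2),$$

where $K$ is the sectional curvature. Hence there are $z_0$ and $p_0\in T_{z_0}X$ with $Q=Q_{p_0}\ne0$.

Let $g_0=\frac12d(\exp_{z_0}(-p_0),\cdot)^2$. Then $\nabla g_0(z_0)=p_0$, the form $H=\operatorname{Hess}g_0(z_0)$ is positive definite, and $B_{g_0}(z,y)\ge\frac12d(z,y)^2$. Since $H^{-1}-(H+Q)^{-1}$ is positive semidefinite and nonzero, we can choose $\xi$ with

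$$\langle(H+Q)^{-1}\xi,\xi\rangle<1<\langle H^{-1}\xi,\xi\rangle.$$

Consequently, $H-\xi\otimes\xi$ has a negative eigenvalue, whereas $H+Q-\xi\otimes\xi\ge3\eta I$ for some $\eta>0$.

Put $u=\langle\xi,\log_{z_0}(\cdot)\rangle$, and identify nearby tangent spaces by parallel transport from $z_0$. By continuity, there is $\delta>0$ with the following property. If $z,y\in B(z_0,2\delta)$, $w=\log_zy$, $\sigma(s)=\exp_z(sw)$ for $s\in[0,1]$, and $|p-\nabla g_0(z)|\le\delta$, then

$$\begin{aligned}(\operatorname{Hess}g_0-du\otimes du)(\sigma',\sigma')&\ge(H-\xi\otimes\xi)(w,w)-\eta|w|^2,\\ 2G(p,y)&\ge Q(w,w)-\eta|w|^2.\end{aligned} \tag{3.5}$$

Choose a smooth $\chi:X\to[0,1]$, supported in $B(z_0,\delta)$ and equal to $1$ near $z_0$. Define

$$g=g_0+\varepsilon^2\chi\cos(u/\varepsilon).$$

Then $\|g-g_0\|_{C^1}=O(\varepsilon)$ and

$$\operatorname{Hess}g\ge\operatorname{Hess}g_0-du\otimes du-O(\varepsilon)I.$$

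Also $\operatorname{Hess}g(z_0)=H-\xi\otimes\xi$, so $g$ is not convex. We check (3.4) in three cases.

- If $z,y\in B(z_0,2\delta)$, Taylor's formula and (3.5) show that twice the left side of (3.4) is at least $(\eta-O(\varepsilon))|w|^2$.
- If neither point lies in $B(z_0,\delta)$, then $B_g(z,y)=B_{g_0}(z,y)\ge0$.
- In the remaining case $d(z,y)\ge\delta$, and $B_g(z,y)\ge\frac12d(z,y)^2-O(\varepsilon)(1+d(z,y))$.

The implied constants do not depend on $z$ or $y$. Thus (3.4) holds for small $\varepsilon$.

*Step 3: failure at small orders.* By Theorem 3.3, $\partial g$ has a critical order. Let $A$ be a maximal monotone extension of $\partial g$, so that $1\in\Lambda(A)$. If $A$ satisfied the range condition, then (3.2) and nonexpansivity of $J_t^A$ would give

$$d(z,z')\le d\big(\exp_z(t\nabla g(z)),\exp_{z'}(t\nabla g(z'))\big)\qquad(0<t<1). \tag{3.6}$$

Differentiating the square of the right side at $t=0$ would yield

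$$\langle\nabla g(z),\log_zz'\rangle+\langle\nabla g(z'),\log_{z'}z\rangle\le0$$

for all $z,z'$. This would make $g$ convex. Hence $A$ also has a critical order.

Finally, $\Lambda(cA)=c^{-1}\Lambda(A)$ and $\partial(cg)=c\,\partial g$ for $c>0$. Rescaling $g$ and $A$ separately gives (ii) and (iii). □

Inequality (3.6) is precisely firm nonexpansivity of $J_1^{\partial g}$. Thus every non-flat Hadamard manifold has a self-mapping with property $(P_2)$ that is not firmly nonexpansive. Part (iii) also shows that the theorem of Li et al. (2009) on vector fields does not transfer to $X^*$-valued operators, although it is quoted in that form in Juagwon and Phuengrattana (2023, Section 2).

We next determine what replaces convexity of the domain.

**Theorem 3.6** *(i) Let $X$ be a Hadamard manifold, and let $A$ be monotone with $\Lambda(A)\ne\emptyset$. Then $\overline{D(A)}$ is a Chebyshev set. If $A$ satisfies the range condition, this set is convex.*

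*(ii) Conversely, let $C\subset\mathbb H^n$ be a Chebyshev set and let $o\in\mathbb H^n$. Define*

$$g_C(y)=\begin{cases}\exp\big(\cosh(2d(o,y))\big),&y\in C,\\ \infty,&y\notin C.\end{cases}$$

*Then $D(\partial g_C)=C$ and $[1,\infty)\subset\Lambda(\partial g_C)$.*

*Proof* (i) Put $C=\overline{D(A)}$, choose $\gamma\in\Lambda(A)$, and let $J=J_\gamma^A$. Fix $y\in X$. For $t\in(0,1)$, Lemma 3.2 gives $x_t$ with $h_t(x_t)=y$. Put

$$z_t=Jx_t\in C,\qquad r_t=d(y,z_t),\qquad D_t=d(x_t,z_t)=r_t/t.$$

Let $w\in D(A)$. By (2.2), there is $L$, independent of $t$, such that $q_{z_t}(x_t,w)\le L\,d(z_t,w)$. Therefore $D_t^2-d(x_t,w)^2\le L^2$, which implies

$$D_t\big(D_t-d(x_t,w)\big)\le L^2. \tag{3.7}$$

Since $d(x_t,w)\le D_t-r_t+d(y,w)$, we obtain $r_t(r_t-d(y,w))\le tL^2$. As $w$ is arbitrary, $r_t\to r=\operatorname{dist}(y,C)$ when $t\to0$. If $r=0$, then $z_t\to y$.

Suppose that $r>0$, and let $z_t\to z$ along a sequence $t\to0$. Then $z$ is a nearest point to $y$ in $C$, and $D_t\to\infty$. Let $\sigma_t$ and $\sigma$ be the unit speed rays through $y$ starting at $z_t$ and $z$. For fixed $R>r$ and small $t$, (3.7) gives

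$$d(\sigma_t(R),w)\ge d(x_t,w)-(D_t-R)\ge R-L^2/D_t.$$

Hence $d(\sigma(R),w)\ge R$ for every $w\in C$. If $z'$ is any nearest point to $y$, then

$$R\le d(\sigma(R),z')\le d(\sigma(R),y)+d(y,z')=R.$$

Thus $y\in[\sigma(R),z']$. Geodesics in a manifold do not branch, so $z'=z$. This proves that $C$ is Chebyshev and that $z_t\to P_Cy$.

Under the range condition, (3.2) gives $z_t=J^A_{t\gamma}y$. Then $P_C$ is nonexpansive, and its fixed point set $C$ is convex.

(ii) *Step 1: if $y\notin C$, every point of the ray from $P_Cy$ through $y$ projects to $P_Cy$.* We use the fixed point argument of Vlasov (1961). The map $P_C$ is continuous, by compactness of balls and uniqueness of nearest points. For $R>0$, send $x\in\overline B(y,R)$ to the point at distance $R$ beyond $y$ on the ray from $P_Cx$ through $y$. This continuous map has a fixed point $x$. Then $y\in[x,P_Cx]$, so $P_Cx=P_Cy$. As $R$ is arbitrary, the assertion follows.

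*Step 2: a minimizer and its normal vector.* Put $\tau=\cosh d(o,\cdot)$ and $g=\exp(2\tau^2-1)$. Thus $g$ is smooth, $g\ge1$, and $g=g_C$ on $C$. Given $x$, let $z$ minimize $F=g+\frac12d(x,\cdot)^2$ over $C$, and put

$$p=\log_zx,\qquad \nu=p-\nabla g(z)=-\nabla F(z).$$

Fix $y\in C\setminus\{z\}$, and write $y=\exp_z(sw)$ with $s>0$ and $|w|=1$. We must show that $g(y)-g(z)\ge q_z(x,y)$.

For $v\in T_z\mathbb H^n\setminus\{0\}$, let $b_v$ be the value at $y$ of the Busemann function of the ray from $z$ in direction $v$. By the hyperbolic law of cosines,

$$e^{b_v}=\cosh s-\sinh s\,\langle v,w\rangle/|v|.$$

Set $b_0=0$. The function

$$k(v)=|v|(1-e^{b_v})=\sinh s\,\langle v,w\rangle-(\cosh s-1)|v|$$

is positively homogeneous and superadditive.

If $\nu\ne0$, the set $\{F<F(z)\}$ contains a small open ball tangent at $z$, with centre in direction $\nu$. This ball misses $C$, so its centre projects to $z$. By Step 1, so does the whole ray in direction $\nu$, and therefore $b_\nu\ge0$. In all cases $k(\nu)\le0$. Superadditivity now gives

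$$k(p)\le-k(-\nabla g(z)). \tag{3.8}$$

*Step 3: the subgradient inequality.* Put $a=\tau(z)$ and $\lambda=4a(\tau(y)-a)$. Then

$$g(y)\ge g(z)e^\lambda. \tag{3.9}$$

We have $\tau(y)=a\cosh s+\sinh s\,\langle\nabla\tau(z),w\rangle$ and $a-|\nabla\tau(z)|=a-\sqrt{a^2-1}\ge1/(2a)$. Hence

$$-k(-\nabla\tau(z))\le\tau(y)-a-\frac{\cosh s-1}{2a}.$$

Since $\nabla g(z)=4ag(z)\nabla\tau(z)$, inequality (3.8) yields

$$k(p)\le g(z)\big(\lambda-2(\cosh s-1)\big). \tag{3.10}$$

Write $b=b_p$ and $\kappa=b/(e^b-1)>0$, interpreting quotients by continuity at $b=0$. Busemann functions are $1$-Lipschitz, so $|b|\le s$ and $d(x,y)\ge\big||p|+b\big|$. It follows that

$$q_z(x,y)\le-|p|b+\tfrac12(s^2-b^2)=\kappa k(p)+\tfrac12(s^2-b^2). \tag{3.11}$$

The number $m=-\log\kappa$ lies between $0$ and $b$. The tangent line to the exponential at $-m$, together with $e^m-1-m\le2(\cosh m-1)$, gives

$$e^\lambda-1\ge\kappa\lambda-\kappa(e^m-1-m)\ge\kappa\lambda-2\kappa(\cosh b-1). \tag{3.12}$$

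Combining (3.9)–(3.12), we obtain

$$g(y)-g(z)-q_z(x,y)\ge2\kappa g(z)(\cosh s-\cosh b)-\tfrac12(s^2-b^2).$$

The right side is nonnegative, because $g(z)\ge1$ and

$$2\kappa(\cosh s-\cosh b)\ge\kappa\,\frac{\sinh b}{b}(s^2-b^2)=\frac{1+e^{-b}}2(s^2-b^2).$$

Thus $z\in J_1^{\partial g_C}x$, and Lemma 3.1(ii) gives $[1,\infty)\subset\Lambda(\partial g_C)$.

Minimality of $z$ was used only to obtain $k(\nu)\le0$. For an arbitrary $z\in C$, the choice $x=\exp_z\nabla g(z)$ gives $\nu=0$, so the same calculation shows that $z\in D(\partial g_C)$. □

Once Theorem 3.3 is available, the treatment of (1.1) in Juagwon and Phuengrattana (2023) needs no convexity. Recall that a bounded sequence $\Delta$-converges to $p$ if $p$ is the asymptotic centre of each of its subsequences.

**Corollary 3.7** *Let $g_1,\dots,g_N$ be proper lower semicontinuous functions on a Hadamard space, with a common minimizer. Suppose that $\gamma\in\Lambda(\partial g_i)$ and $\gamma_n^i\ge\gamma$ for all $i$ and $n$. Then, for every starting point, the sequence*

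$$x_{n+1}=J^{\partial g_N}_{\gamma_n^N}\circ\cdots\circ J^{\partial g_1}_{\gamma_n^1}x_n$$

*is well defined and $\Delta$-converges to a common minimizer.*

*Proof* The sequence exists by Theorem 3.3. For a common minimizer $p$ and any resolvent $J$ in the product, (2.5) gives

$$d(Jx,p)^2+d(x,Jx)^2\le d(x,p)^2.$$

Hence $d(x_n,p)$ converges, and the lengths of all $N$ intermediate steps tend to zero. By (2.6) and nonexpansivity, $d(x_n,J_\gamma^{\partial g_i}x_n)\to0$ for every $i$.

A $\Delta$-limit of approximate fixed points of a nonexpansive mapping is a fixed point (Dhompongsa and Panyanak 2008). Thus every subsequential $\Delta$-limit is a common minimizer. Since the distance to each common minimizer converges, Opial's lemma (Ranjbar and Khatibzadeh 2016) finishes the proof. □

## 4 Examples

The first example computes a critical order exactly. The second shows that $\Lambda(A)=\emptyset$ occurs for maximal monotone operators, even in a tree.

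**Example 4.1** In the upper half-plane model of $\mathbb H^2$, let $c(s)=(s,1)$, $s\in\mathbb R$. This horocycle has unit speed and geodesic curvature $1$. Define $g(c(s))=\cosh s$, and let $g=\infty$ elsewhere. The domain of $g$ contains no nontrivial geodesic segment. We claim that

$$\Lambda(\partial g)=[1,\infty).$$

Fix $x$, and put $r=d(x,c(s))$ and $u(s)=r^2/2$. Let $\theta\in[0,\pi/2]$ be the angle between the horocycle and the geodesic from $c(s)$ to $x$, taking $\theta=0$ if $r=0$. Write $a=\cos\theta$. Then $|u'|=ra$ and

$$u''\ge a^2+r\coth r\,\sin^2\theta-r\sin\theta\ge a^2-r\sin\theta(1-\sin\theta)\ge a^2-\tfrac a2|u'|.$$

Let $F(s)=\cosh s+u(s)$. We have $|u'|\le|F'|+|\sinh s|$ and

$$\cosh s-\tfrac a2|\sinh s|\ge\sqrt{1-a^2/4}\ge1-a^2/4.$$

Therefore

$$F''\ge1+\tfrac34a^2-\tfrac a2|F'|\ge1-\tfrac14(F')^2.$$

Let $s_0$ minimize $F$. Comparison with the corresponding differential equation gives $\pm F'(s_0\pm t)\ge2\tanh(t/2)$ for $t\ge0$. On the other hand,

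$$\tfrac12d(c(s_0),c(s_0\pm t))^2=2\operatorname{arsinh}^2(t/2).$$

The derivative of this expression is at most

$$\frac{t}{\sqrt{1+t^2/4}}=2\tanh(\operatorname{arsinh}(t/2))\le2\tanh(t/2).$$

Integration proves (2.4) with $\gamma=1$ and $z=c(s_0)$. Hence $[1,\infty)\subset\Lambda(\partial g)$.

Conversely, let $\gamma\in\Lambda(\partial g)$ and $x=(0,e^r)$ with $r>0$. By symmetry and single-valuedness, $J_\gamma^{\partial g}x=c(0)$. Comparing second derivatives in (2.4) at $s=0$ gives

$$\gamma+r(\coth r-1)\ge1.$$

Letting $r\to\infty$ yields $\gamma\ge1$, which proves the claim. In particular, Corollary 3.7 applies to $g$ with the orders $\gamma_n=4n$, although the range condition fails.

**Example 4.2** Let $X$ consist of three rays with a common origin. Choose $z,w,x$ on different rays, at distances $1,2,3$ from the origin. Then $d(z,w)=3$, $d(z,x)=4$ and $d(x,w)=5$, so $q_z(x,w)=0$. Hence the pairs $(z,[\overrightarrow{zx}])$ and $(w,0)$ form a monotone graph. Let $A$ be a maximal monotone extension of it.

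If $\Lambda(A)\neq\emptyset$, then $A$ satisfies the range condition by Theorem 3.4. By (3.2), $J^A_{1/4}$ sends the origin to $z$. It also fixes $w$, so nonexpansivity gives $3\le2$. This contradiction shows that $\Lambda(A)=\emptyset$.
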